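\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\parhead}[1]{\textbf{#1}~}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\g}{\,|\,}
\newcommand{\indpt}{\perp\!\!\!\perp}

\title{\textbf{A Short Proof of Identification\\ for the Deconfounder}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Wang and Blei's ``The Blessings of Multiple Causes''
identifies the average effect of many causes when the substitute confounder
is piecewise constant and the outcome is separable. We give a proof that
fits in half a page. For a discrete substitute it consists of one
subtraction and the intermediate value theorem; the chain rule covers the
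remaining case. The proof identifies each mean potential outcome, and not
only their differences. One qualification is unavoidable. With the ``single
ignorability'' assumption as first printed, the theorem is false: we exhibit
one observed distribution that is compatible with every smooth causal
response. We therefore prove the theorem under the revised assumptions that
its authors later adopted, of which we use only a consequence about means.
\end{abstract}

\section{Introduction}

A baker wants to know how sugar, butter, and oven time affect her sales. Her
records are confounded. Each product is a bread, a cake, or a biscuit, and
its type influences both the recipe and the demand. She can tell the type
from the recipe, so she would like to adjust for it. But she has never sold
a bread made from a cake recipe. How can she say what such a product would
earn?

Suppose the recipe acts continuously on sales, while the type adds a fixed
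premium. Then her plot of sales against recipes is a continuous surface plus
a step function. There is only one way to make this split, apart from moving
a constant between the two parts. If there were two, their difference would
be both continuous and a step function, and such a function is constant. So
the split that she finds in her data is the causal one.

This paper turns the baker's argument into a proof of Theorem~6 of
\citet{wb19}, the main identification result for their \emph{deconfounder}.
(Numbering refers to the arXiv version.) We keep observed covariates, cover
both of their descriptions of ``piecewise constant,'' and treat their
variant for binary causes.

The theorem exists in two forms. The original assumes that each cause, taken
alone, is independent of the potential outcome given the covariates. We do
not prove that form, and Proposition~\ref{prop:false} shows that it is
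false. \citet{wb20} replace the assumption by a joint one, which they credit
to Imai and Jiang. Theorem~\ref{thm:main} proves this revised form, with
weaker hypotheses and a stronger conclusion.

\parhead{Related work.} We draw on three lines of work.

\textit{Proofs of the identification theorem.} The original proof derives
ignorability from four lemmas and a proposition. It then averages the causal
and observed outcome models over the covariates, differentiates both
averages, matches the gradients, and recovers the effect by line integrals
\citep[Appendix~H]{wb19}. \citet{wb20} shorten the first stage to a
substitution, which we reuse, and leave the second as it was. Their
combination is the shortest earlier proof that we know. Our simplification
is in the second stage. By subtracting before averaging, we need no gradient
of an expectation and no line integral. We also avoid relying on smoothness
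of the averages, which is not among the theorem's hypotheses. For a discrete
substitute we need no derivative at all.

\textit{Smoothness as the source of identification.} The intuition behind
our proof is not new. \citet{damour19} and \citet{ij19} explain that the
theorem's restrictions on functional form stand in for overlap.
\citet{ost19} point out that the causal term must be smoother than the
confounding term. Closest to our argument is the reply of \citet{wbreply},
who answer a collinearity objection by noting that a nonconstant step
function cannot be continuously differentiable. We show that this kind of
observation, applied to the difference of the two outcome models, already
proves the theorem.

\textit{Counterexamples.} \citet{ost20} refute the original ignorability
lemmas, using the classical fact that pairwise independence is weaker than
joint independence. They regard Theorem~6 itself as largely correct (their
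Remark~4), although a later update objects that its conditional expectations
are undefined. Our counterexample is a continuous version of their parity
construction. It meets all the printed hypotheses of Theorem~6 and
contradicts its conclusion.

\parhead{This paper.} Section~\ref{sec:setup} sets out the assumptions and
the strategy. Section~\ref{sec:theory} states the results, and
Section~\ref{sec:discussion} discusses them. Appendix~\ref{app:main} is the
entire proof of the main theorem; it does not use the other appendices.

\section{Causal inference with a substitute confounder}
\label{sec:setup}

\subsection{The setting and its assumptions}
\label{sec:assumptions}

An individual has causes $A=(A_1,\ldots,A_m)\in\cA$, covariates $X$,
integrable potential outcomes $Y(a)$, and an integrable observed outcome
$Y$. For continuous causes, $\cA\subseteq\bbR^m$ is convex with nonempty
interior, such as a product of intervals. (The original proof also needs to
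join points of $\cA$ by segments.) The \emph{substitute confounder} $Z$ is
the latent variable of a factor model, so the causes are independent given
$Z$. It is \emph{consistent}, meaning that $Z=f(A)$ for a function $f$. All
functions are measurable.

As in the original statement and proof, conditional means are fixed
functions of their arguments, and assumptions about them hold at every
point. Proposition~\ref{prop:as} treats the almost-sure reading.

\parhead{SUTVA.} The stable unit treatment value assumption gives $Y=Y(A)$.
In terms of conditional means,
\begin{equation}
\E[Y\g A=a,Z=f(a),X=x]=\E[Y(a)\g A=a,Z=f(a),X=x].
\label{eq:sutva}
\end{equation}

\parhead{No unobserved single-cause confounders.} The printed form of this
assumption is \emph{single ignorability},
\begin{equation}
A_j\indpt Y(a)\g X\qquad\text{for all $j$ and $a$}.
\label{eq:single}
\end{equation}
The revised form concerns \emph{multi-cause separators}: variables that
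generate a smallest $\sigma$-algebra given which the causes are independent
and nondegenerate. Assumption~1 of \citet{wb20} is that some separator $U$
satisfies $A\indpt Y(a)\g U,X$ for all $a$. Their Assumption~2, the revised
form of consistency, is that all separators equal the same $f(A)$. Thus
$U=f(A)=Z$, and so $A\indpt Y(a)\g Z,X$. (This substitution is their
Theorem~1.) We use only its consequence for means,
\begin{equation}
\E[Y(a)\g A=a,Z=f(a),X=x]=\E[Y(a)\g Z=f(a),X=x],
\label{eq:ignore}
\end{equation}
which we call \emph{mean ignorability}.

\parhead{Separability.} There are functions $f_1,\ldots,f_4$ such that
\begin{align}
\E[Y(a)\g Z=z,X=x]&=f_1(a,x)+f_2(z),\label{eq:causal}\\
\E[Y\g A=a,Z=z,X=x]&=f_3(a,x)+f_4(z).\label{eq:observed}
\end{align}
The data constrain \eqref{eq:observed} only at $z=f(a)$, and we assume it
only there. At other $z$, we take its right side as the definition of its
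left side.

\parhead{A piecewise constant substitute.} \citet{wb19} describe this
condition in two ways. Their Appendix~H speaks of countably many regions on
which $f$ is constant, while their theorem asks for a gradient that vanishes
almost everywhere. The descriptions are not equivalent, so we allow either.
\begin{itemize}
\item[(P1)] $f$ takes countably many values, and $f_1,f_3$ are continuous
in $a$.
\item[(P2)] $\nabla f=0$ Lebesgue-almost everywhere, $f_1,f_3$ are
continuously differentiable in $a$, and $f_2,f_4$ are differentiable.
\end{itemize}
The original theorem takes all of $f_1,\ldots,f_4$ to be continuously
differentiable, which gives the smoothness required in both cases.

\subsection{The identification strategy}

SUTVA and mean ignorability say that \eqref{eq:causal} and
\eqref{eq:observed} agree at $z=f(a)$. Subtracting gives
\begin{equation}
f_3(a,x)-f_1(a,x)=f_2(f(a))-f_4(f(a)).
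\label{eq:key}
\end{equation}
Under (P1), the left side cannot jump and the right side can only change by
jumping. Both must be constant.

\textbf{Identification (Theorem~\ref{thm:main}, informally).} \emph{Two
separable outcome models that agree where the data lie agree everywhere.
Hence the observed outcome model is the causal one.}

\subsection{Questions a reader may ask}

\subsubsection{Is the adjustment formula well defined without overlap?}

Yes. \citet{ij19} and \citet{ost20} stress that one cannot condition on
$A=a$ and $Z\neq f(a)$. But Theorem~\ref{thm:main} applies to every pair
$(f_3,f_4)$ that fits the observed regression and has the stated smoothness.
All such pairs therefore give the same extrapolation.

\subsubsection{Can mean ignorability be weakened?}

Only slightly, if we want the effects within each covariate stratum. Drop
\eqref{eq:ignore}, and let $r(a,x)$ be its left side minus its right side.
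Then \eqref{eq:key} becomes
\[
f_3(a,x)-f_1(a,x)=r(a,x)+f_2(f(a))-f_4(f(a)).
\]
Assume (P1) and fix $x$. The fitted contrasts $f_3(a,x)-f_3(a',x)$ are all
correct exactly when the left side is constant in $a$. This happens if and
only if $r(\cdot,x)$ is constant on each level set of $f$. Indeed, a
constant left side makes $r(a,x)$ a function of $f(a)$. Conversely, if
$r(a,x)$ is a function of $f(a)$, then the continuous left side has
countable range and is constant.

\subsubsection{Why does (P2) still involve a derivative?}

Because continuity is not enough in that case. Let $\cA=[0,1]^m$, and let
$f(a)$ be the Cantor function of $a_1$, so that $\nabla f=0$ almost
everywhere. Set $Y(a)=0$, $f_1=f_2=0$, $f_3(a,x)=f(a)$, and $f_4(z)=-z$. All
four functions are continuous, and \eqref{eq:sutva} and
\eqref{eq:ignore}--\eqref{eq:observed} hold. Yet $f_3$ reports an effect
where there is none.

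\section{Theory}
\label{sec:theory}

We state the identification theorem, show why its ignorability assumption
had to be revised, and give two variants. Complete proofs are in the
appendix.

\subsection{Identification of the effect of all the causes}

\begin{thm}[Identification of mean potential outcomes and average causal
effects]
\label{thm:main}
Let $Z=f(A)$. Assume SUTVA \eqref{eq:sutva}, mean ignorability
\eqref{eq:ignore}, separability \eqref{eq:causal}--\eqref{eq:observed}, and
either (P1) or (P2). Then, for all $a$, all $x$, and all $z\in f(\cA)$,
\begin{equation}
\E[Y(a)\g Z=z,X=x]=f_3(a,x)+f_4(z).
\label{eq:conditional}
\end{equation}
Consequently, for all $a,a'\in\cA$,
\begin{align}
\E[Y(a)]&=\E[f_3(a,X)+f_4(Z)],\label{eq:mean}\\
\E[Y(a)]-\E[Y(a')]&=\E_{Z,X}\big[\E[Y\g A=a,Z,X]\big]
-\E_{Z,X}\big[\E[Y\g A=a',Z,X]\big].\label{eq:ate}
\end{align}
\end{thm}

\begin{proof}[Proof sketch]
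The two sides of \eqref{eq:key} equal a constant, by the intermediate value
theorem under (P1) and by the chain rule under (P2). So $f_3$ exceeds $f_1$
by exactly as much as $f_4$ falls short of $f_2$.
Appendix~\ref{app:main} writes out each step.
\end{proof}

Equation~\eqref{eq:ate} is the conclusion of Theorem~6 of \citet{wb19}, and
Section~\ref{sec:assumptions} showed that its revised hypotheses imply ours.
Equations~\eqref{eq:conditional} and \eqref{eq:mean} say more, since they
identify levels as well as differences.

\subsection{The failure of single ignorability}

Could another argument obtain \eqref{eq:ate} from the printed assumption
\eqref{eq:single}? The next result rules this out, along with every other
identification formula.

\begin{prop}[Non-identification under single ignorability]
\label{prop:false}
Let $m\geq2$, and let $\mu:\bbR^m\to\bbR$ be continuously differentiable.
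There is a model in which $A$ is uniform on $[0,1]^m$, $X$ is constant,
$Y=0$, and $\E[Y(a)]=\mu(a)$ for every $a$. It has a consistent substitute
confounder from an exact factor model. It satisfies SUTVA, single
ignorability \eqref{eq:single}, separability with continuously
differentiable $f_1,\ldots,f_4$, and both (P1) and (P2).
\end{prop}

\begin{proof}[Proof sketch]
The fractional part of $A_1+\cdots+A_m$ is independent of each cause, but is
determined by all of them together. We let it cancel the effect of the
assigned causes. See Appendix~\ref{app:false}.
\end{proof}

The observed distribution does not depend on $\mu$. The right side of
\eqref{eq:ate} is zero, while the left side is $\mu(a)-\mu(a')$.

\subsection{Binary causes and almost-sure assumptions}

A footnote to the original theorem gives conditions for binary causes. It
does not say how to extend the regression to $z\neq f(a)$, so we identify
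the effect from observable regressions alone.

\begin{prop}[Identification with binary causes]
\label{prop:binary}
Let $\cA=\{0,1\}^m$ and $Z=f(A)$. Assume \eqref{eq:sutva},
\eqref{eq:ignore}, and, for some $g_1,g_2$ and all $a,a',z,x$,
\[
\E[Y(a)-Y(a')\g Z=z,X=x]=g_1(a-a',x)+g_2(z).
\]
Suppose $b,b'\in\cA$ have positive probability given $X$, with $b-b'=a-a'$
and $f(b)=f(b')$. Then
\[
\E[Y(a)]-\E[Y(a')]=\E_X\big[\E[Y\g A=b,X]-\E[Y\g A=b',X]\big].
\]
\end{prop}

\begin{proof}[Proof sketch]
The contrast does not depend on $z$, so we may measure it in the stratum
that contains $b$ and $b'$. See Appendix~\ref{app:binary}.
\end{proof}

With continuous causes, one may prefer to state every assumption up to null
sets. Some regularity must then connect $Y(A)$ to the individual variables
$Y(a)$, an issue studied by \citet{gr01}. For example,
$Y(a)=a_1\mathbf{1}\{A=a\}$ vanishes almost surely for each $a$, although
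$Y(A)=A_1$. The following conditions suffice.

\begin{prop}[Identification under almost-sure assumptions]
\label{prop:as}
Let $Y=Y(A)$ and $Z=f(A)$. For each $a$, assume $A\indpt Y(a)\g Z,X$ and,
almost surely,
\[
\E[Y(a)\g Z,X]=f_1(a,X)+f_2(Z),\qquad \E[Y\g A,X]=f_3(A,X)+f_4(Z).
\]
Assume (P1) or (P2), with $f_1,f_3$ continuously differentiable in $a$.
Suppose that $A$ has a positive density on $\cA$ given $X$, that
$a\mapsto Y(a)$ is continuous, and that $\E\sup_{a\in K}|Y(a)|<\infty$ for
each compact $K\subseteq\cA$. Then \eqref{eq:mean} and \eqref{eq:ate} hold
for all $a,a'\in\cA$.
\end{prop}

\begin{proof}[Proof sketch]
Rounding the causes and passing to the limit gives \eqref{eq:key} almost
everywhere. That is enough to make its smooth side constant. See
Appendix~\ref{app:as}.
\end{proof}

\section{Discussion}
\label{sec:discussion}

The identification theorem has a causal part and an analytic part. The
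causal part is mean ignorability, which equates two outcome models on the
data. It does not follow from a factor model and single ignorability. The
analytic part extends that equality beyond the data, and it is the
uniqueness of the split into a continuous function and a step function.

Our argument concerns the population regression. In a finite sample, a steep
slope is hard to tell from a jump. What quantitative smoothness makes the
split stable, and how much error in the boundaries of the steps can an
estimator tolerate?

\clearpage
\appendix
{\Large\textbf{Appendix}}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
Applying \eqref{eq:observed}, \eqref{eq:sutva}, \eqref{eq:ignore}, and
\eqref{eq:causal} in turn at $z=f(a)$ gives
$f_3(a,x)+f_4(f(a))=f_1(a,x)+f_2(f(a))$. So, for all $a$ and $x$,
\[
f_3(a,x)-f_1(a,x)=f_2(f(a))-f_4(f(a))=:d(a).
\]
The function $d$ is constant.
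\begin{itemize}
\item Under (P1), the left expression shows that $d$ is continuous, so
$d(\cA)$ is an interval. The right expression shows that $d(\cA)$ is
countable. A countable interval is a point.
\item Under (P2), the left expression shows that $\nabla d$ is continuous.
The right expression and the chain rule show that $\nabla d=0$ almost
everywhere, hence everywhere. So $d$ is constant on the convex set $\cA$.
\end{itemize}
Now take any $z=f(b)$ with $b\in\cA$. Then
\[
f_3(a,x)-f_1(a,x)=d(a)=d(b)=f_2(z)-f_4(z),
\]
which by \eqref{eq:causal} is \eqref{eq:conditional}. Since $Y(a)$ is
integrable, averaging over $(Z,X)$ gives \eqref{eq:mean}. Subtracting
\eqref{eq:mean} at $a'$ from \eqref{eq:mean} at $a$ gives \eqref{eq:ate}.
\end{proof}

\section{Proof of Proposition~\ref{prop:false}}
\label{app:false}

\begin{proof}
Let $A_1,\ldots,A_m$ be independent and uniform on $[0,1]$, and let $X$ and
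$Z$ be constant. This is an exact factor model, and $Z=f(A)$ for a constant
$f$. Let $W$ be the fractional part of $A_1+\cdots+A_m$, and define
\[
Y(a)=\mu(a)\Big(1-\cos\big(2\pi(W-a_1-\cdots-a_m)\big)\Big),\qquad Y=Y(A).
\]
SUTVA holds by construction. Since $W-A_1-\cdots-A_m$ is an integer, $Y=0$.

Fix $j$ and choose $k\neq j$. Given all the causes except $A_k$, the
variable $W$ is a shift of $A_k$ modulo one, and so is uniform. Thus $W$ is
uniform and independent of $A_j$. Each $Y(a)$ is a function of $W$, which
proves \eqref{eq:single}.

The cosine has mean zero, so $\E[Y(a)]=\mu(a)$. Hence separability holds
with $f_1=\mu$ and $f_2=f_3=f_4=0$. These functions and the constant $f$
satisfy (P1) and (P2).
\end{proof}

The example also satisfies the weaker variant of single ignorability in
Appendix~E of \citet{wb19}, with their variables $V_{ij}$ constant. Its
causes have a positive density, and its potential outcomes are bounded and
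continuous in $a$. So the failure has nothing to do with overlap or null
sets.

\section{Proof of Proposition~\ref{prop:binary}}
\label{app:binary}

\begin{proof}
Taking the two assignments to be equal gives $g_1(0,x)+g_2(z)=0$, so $g_2$
is constant. Therefore, for all $z$ and $x$,
\begin{align*}
\E[Y(a)-Y(a')\g Z=z,X=x]
&=\E[Y(b)-Y(b')\g Z=f(b),X=x]\\
&=\E[Y\g A=b,X=x]-\E[Y\g A=b',X=x].
\end{align*}
The first line uses $b-b'=a-a'$. The second uses $f(b)=f(b')$, followed by
\eqref{eq:ignore} and \eqref{eq:sutva} at $b$ and at $b'$. Averaging over
$(Z,X)$ finishes the proof.
\end{proof}

\section{Proof of Proposition~\ref{prop:as}}
\label{app:as}

\begin{proof}
We first recover \eqref{eq:key} almost surely. Since $Z=f(A)$, ignorability
gives $\E[Y(a)\g A,X]=f_1(a,X)+f_2(Z)$ almost surely for each $a$. Fix a
closed cube $K\subseteq\cA$. Choose measurable maps $q_n:\cA\to K$, each
with finitely many values, such that $q_n(a)\to a$ for $a\in K$. Summing
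over the values of $q_n$ gives
\[
\E[Y(q_n(A))\g A,X]=f_1(q_n(A),X)+f_2(Z).
\]
On the event $\{A\in K\}$, continuity and conditional dominated convergence
yield $\E[Y\g A,X]=f_1(A,X)+f_2(Z)$. Countably many cubes cover the interior
of $\cA$, and the boundary of a convex set is Lebesgue-null. Writing
$h=f_2-f_4$, we obtain
\[
f_3(A,X)-f_1(A,X)=h(f(A))\qquad\text{almost surely}.
\]
The conditional density is positive. So, for almost every $x$ under the law
of $X$, the continuously differentiable function
$d_x=f_3(\cdot,x)-f_1(\cdot,x)$ equals $h\circ f$ Lebesgue-almost
everywhere.

We next show that each such $d_x$ is constant. Call a point $a$ \emph{good}
if $d_x(a)=h(f(a))$ and, under (P2), also $\nabla f(a)=0$. If $d_x$ is not
constant, some partial derivative $\partial_jd_x$ is nonzero throughout an
open cube. By Fubini's theorem, the cube contains a segment parallel to the
$j$th axis on which almost every point is good. Under (P1), $d_x$ is
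injective on this segment but maps its uncountably many good points into a
countable set. Under (P2), difference quotients between good points of the
segment give $\partial_jd_x=\partial_j(h\circ f)=0$ at a good point. Both
cases are contradictions.

The constant value $c$ of $d_x$ is the almost-everywhere value of
$h\circ f$, so it does not depend on $x$. Thus, almost surely,
$f_3(a,X)=f_1(a,X)+c$ for all $a$, and $f_4(Z)=f_2(Z)-c$. Adding and taking
expectations gives \eqref{eq:mean}, and \eqref{eq:ate} follows by
subtraction.
\end{proof}

\end{document}
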